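\documentclass[11pt]{article}
\usepackage[letterpaper, total={6in, 8in}]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{algorithm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem*{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\bpi}{\boldsymbol{\pi}}
\newcommand{\ind}{\hspace*{1.5em}}

\title{Universal Decentralized Adaptive Control of\\ Unknown Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Linear systems with several control stations are a standard model of decentralized control. A single controller can learn to stabilize any stabilizable and detectable linear plant, but decentralized adaptive schemes have required weak or structured coupling, a known list of candidate models, or communication. We give one learning rule, run independently by each agent on its own measurements, which almost surely settles in finite time on an exponentially stabilizing controller for every plant that has any decentralized stabilizer. The agents share a clock and know only their own input and output dimensions. If the noise is Gaussian and the agents are occasionally told the accumulated cost, a second layer of learning over quantized policies attains the optimal decentralized average cost, with nonlinear controllers included in the comparison.
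\end{abstract}

\section{Introduction}

In decentralized control, several agents act on one dynamical system, and each sees only its own measurements. When the system is linear and known, the plants that such agents can stabilize have been characterized completely \cite{wang,kobayashi,anderson,gong}. When it is unknown but there is only one agent, the answer is also complete. The universal controllers of M{\aa}rtensson \cite{martensson} and of Miller and Davison \cite{miller} show that stabilization requires no knowledge of the plant.

The combination of the two difficulties is much less well understood. An agent whose measurements diverge cannot tell whether its own controller is at fault. An agent whose measurements look fine may be the only one able to correct an instability, and it has no reason to change anything. The search that a universal controller performs is thus split among agents who disagree about whether to continue it.

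In this paper, we study the following question. \emph{Is there a single local learning rule that stabilizes every linear plant for which decentralized stabilization is possible?} To our knowledge this has remained open, even for plants that admit time-invariant linear decentralized stabilizers. We answer it affirmatively for discrete-time plants. The agents need not know the system matrices, the state dimension, the size of the disturbances, or how many other agents there are, and they have no communication channel besides the plant itself.

Our method is taken from the decentralized learning algorithm of Altabaa, Yongacoglu and Y\"uksel \cite{ayy} for stochastic games with continuous state spaces. There, quantization gives each agent a discrete set of policies, and policies are held fixed over common exploration phases. An agent revises its policy only if its own data from the last phase is unsatisfactory, and the revisions are analyzed as an absorbing Markov chain. That work assumes a recurrent state process under every joint policy, and its convergence analysis assumes that the chain is absorbing. Neither assumption is available to us, since a policy under trial may make the state diverge. We replace recurrence by phases long enough to erase the effect of all earlier trials. We obtain absorption by adding one policy, under which a dissatisfied agent drives the plant with noise.

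\subsection*{Contributions:}
\begin{itemize}
\item In Algorithm~\ref{alg:stab}, we give a decentralized learning rule with no plant-dependent parameters. In Theorem~\ref{thm:stab}, we prove that it almost surely settles on an exponentially stabilizing joint policy whenever some decentralized controller, however nonlinear or time-varying, can drive the state to zero. This condition is also necessary.
\item In Algorithm~\ref{alg:tune}, we add a search over quantized nonlinear policies. In Theorem~\ref{thm:tune}, we prove that with Gaussian noise and quadratic cost, the long-run average cost is almost surely at most the infimum over all decentralized controllers that are stable in fourth moment. No initial stabilizer or nested information structure is assumed.
\item In Section~\ref{sec:example}, we work through a plant that is covered by our results although no time-invariant linear decentralized controller stabilizes it.
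\end{itemize}

\subsection*{Organization}
Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:background} sets up the model. Section~\ref{sec:alg} presents the algorithm and analyzes one phase. Section~\ref{sec:dynamics} studies the sequence of phases and proves stabilization. Section~\ref{sec:cost} treats optimality, and Section~\ref{sec:example} contains the example.

\medskip
\noindent\textbf{Notation.} We write $|\cdot|$ for the Euclidean norm and for the norm it induces on a quotient space. Superscripts index agents, and a symbol without its superscript denotes the stacked quantity. A matrix is \emph{Schur} if its spectral radius is less than one. The letter $M$ denotes a finite constant that may change from line to line and never depends on the time $t$ or the phase index $k$.

\section{Related Work}\label{sec:related}

For known plants, Wang and Davison \cite{wang} showed that unstable \emph{fixed modes} are the only obstruction to stabilization by time-invariant linear decentralized controllers. Corfmat and Morse \cite{corfmat} introduced the decomposition into strongly connected subsystems. Time-varying controllers can remove some fixed modes by signaling through the plant \cite{kobayashi,anderson,khargonekar}, and the modes that survive are called quotient fixed modes \cite{gong}. Our Proposition~\ref{prop:exist} is a version of this classical theory, which we prove in the form that we need.

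Universal adaptive control goes back to Nussbaum \cite{nussbaum}. M{\aa}rtensson \cite{martensson} showed that it suffices to know the order of some stabilizing controller, and stabilizability and detectability alone are also enough \cite{miller}. These controllers search a dense set of candidates until the measured output is acceptable, and they rely on one decision maker seeing all outputs. Decentralized adaptive control has instead restricted the plant, through weak or matched interconnections \cite{ioannou,gavel} or a known finite family of models \cite{aghdam}. Recent learning-based methods use communication among the agents \cite{yu}, or begin from a stable system or a stabilizing controller \cite{li,ghai}.

The exploration phases of \cite{ayy} descend from regret testing \cite{foster} and decentralized Q-learning \cite{arslan}. Our absorption argument enlarges the set of dissatisfied agents until all of them can move at once. This idea appears in the construction of satisficing paths \cite{paths} and in the spread of discontent in interdependent games \cite{marden}. Those works concern bounded payoffs and have no state that can diverge.

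Optimal decentralized controllers need not be linear \cite{wit68}, and over an infinite horizon linear ones can be worse by an arbitrarily large factor \cite{park}. Quantized policies are asymptotically optimal in finite-horizon teams \cite{saldi}. We borrow the technique of that work, which rests on Witsenhausen's static reduction \cite{wit88}, for one step of Proposition~\ref{prop:plan}. Decentralized learning of team-optimal policies was achieved for finite state spaces in \cite{teams}.

\section{Background on Decentralized Linear Systems}\label{sec:background}

A \emph{plant} with agents $i=1,\dots,N$ and state $x_t\in\R^n$ evolves as
\begin{equation}\label{eq:plant}
x_{t+1}=Ax_t+\sum_{j=1}^N B^ju^j_t+w_t,\qquad y^i_t=C^ix_t+v^i_t .
\end{equation}
At time $t$, agent $i$ observes the vector $y^i_t$ and then chooses the vector $u^i_t$. We call $w_t$ and $v_t$ the disturbances.

\begin{defn}
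A \emph{decentralized controller} $\gamma$ is a family of Borel maps $u^i_t=\gamma^i_t(y^i_0,\dots,y^i_t)$. The plant is \emph{decentrally stabilizable} if some decentralized controller gives $x_t\to0$ for every $x_0$ when the disturbances are zero.
\end{defn}

The controller in this definition may be designed with full knowledge of the plant. Our agents will search a much smaller class.

\begin{defn}
A \emph{block policy} $\pi^i$ consists of a period $P$, which is a power of two, and gain matrices $K_{a,b}$ for $0\le b\le a<P$. At time $t=mP+a$ it prescribes the input
\[
\pi^i_t(y^i)=\sum_{b=0}^{a}K_{a,b}\,y^i_{mP+b}.
\]
The period $P$ of a joint block policy $\bpi$ is the largest period of its components. Without disturbances, $\bpi$ gives $x_P=\Phi x_0$ for a matrix $\Phi$, its \emph{period map}. We say that $\bpi$ \emph{stabilizes} the plant if $\Phi$ is Schur.
\end{defn}

Every agent's memory is erased at multiples of $P$. Hence, if $\bpi$ is stabilizing, there are $M$ and $\lambda\in(0,1)$ with the following property. If $u_t=\bpi_t(y)+f_t$ from a time $s\in P\Z$ onward, for any sequence $f_t$, then
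\begin{equation}\label{eq:iss}
|x_t|+|y_t|+|u_t|\le M\lambda^{t-s}|x_s|+M\sum_{\tau=s}^{t}\lambda^{t-\tau}\big(|w_\tau|+|v_\tau|+|f_\tau|\big).
\end{equation}

We next decompose the plant according to who can influence whom. Draw an edge $j\to i$ if $C^iA^dB^j\ne0$ for some $d\ge0$. List the strongly connected components $\cC_1,\dots,\cC_L$ so that no edge leads from a later component to an earlier one. Put $S_l=\cC_1\cup\dots\cup\cC_l$ and
\[
V_l=\{x: C^iA^dx=0\text{ for all }i\in S_l,\ d\ge0\},\qquad \R^n=V_0\supseteq V_1\supseteq\dots\supseteq V_L .
\]
The subspace $V_l$ is invariant under $A$. It is annihilated by $C^i$ for $i\in S_l$, and it contains the range of $B^j$ for $j\notin S_l$. The matrices in \eqref{eq:plant} therefore induce two smaller plants.
\begin{itemize}
\item The \emph{subsystem} $\Sigma_l$ has state space $\R^n/V_l$ and agents $S_l$. The class of $x_t$ modulo $V_l$ follows $\Sigma_l$, whatever the other agents do. The subsystem $\Sigma_0$ is trivial.
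\item The \emph{layer} $\Lambda_l$ has state space $V_{l-1}/V_l$ and agents $\cC_l$. For $i,j\in\cC_l$, its matrices $C^iA^dB^j$ equal those of the plant, so its graph is strongly connected.
\end{itemize}
By the definition of $V_l$, each of these is observable from the combined outputs of its agents. The decomposition is used only in the analysis.

\section{Extending Exploration-Phase Learning to Unstable Plants}\label{sec:alg}

We first show that a countable set of policies suffices for all plants. We then state the algorithm and determine what happens in a single phase.

\subsection{Quantization of the Policy Space}

For $r\ge1$, let $\Pi^i_r$ be the finite set of block policies of agent $i$ with period $2^r$ and gain entries in $2^{-r}\Z\cap[-2^r,2^r]$.

\begin{prop}\label{prop:exist}
Suppose that the plant is decentrally stabilizable, and let $1\le l\le L$.
\begin{enumerate}
\item[(a)] For some $r$, a joint policy in $\prod_{i\in\cC_l}\Pi^i_r$ stabilizes $\Lambda_l$.
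\item[(b)] If $\bpi^-$ stabilizes $\Sigma_{l-1}$ and $\bpi^*$ stabilizes $\Lambda_l$, then $(\bpi^-,\bpi^*)$ stabilizes $\Sigma_l$.
\item[(c)] A joint block policy that stabilizes $\Sigma_L$ stabilizes the plant.
\end{enumerate}
\end{prop}

\begin{proof}
Set the disturbances to zero, and let $\gamma$ drive every initial state to zero. Run $\gamma$ from a state $z$ and from $0$. The difference $\delta_t$ of the two trajectories tends to zero.

If $z\in V_{l-1}$, the runs coincide on $\Sigma_{l-1}$, so the agents of $S_{l-1}$ use the same inputs in both. Then $\delta_t\in V_{l-1}$, and its class modulo $V_l$ is a trajectory of $\Lambda_l$. Thus every state of $\Lambda_l$ can be steered to zero asymptotically, and $\Lambda_l$ has no uncontrollable eigenvalue of modulus at least one. If $z\in V_L$, all inputs coincide and $\delta_t=A^tz$, so the restriction of $A$ to $V_L$ is Schur.

(a) We work in $\Lambda_l$ and keep the letters $A,B,C$ for its matrices. By the above, $A+BF$ is Schur for some $F$. Say that an agent \emph{knows} a linear function of $x_0$ if it equals a fixed linear function of the agent's observations so far. After $n$ steps of zero input, agent $i$ knows $C^iA^dx_0$ for all $d<n$.

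A scalar $\sigma$ known to $j$ can be passed along an edge $j\to i$. Choose $d$ and a column $b$ of $B^j$ with $C^iA^db\ne0$. Let all inputs be zero at times $\tau-n,\dots,\tau+d$, except that $j$ adds $\sigma b$ to the state at time $\tau$. Then
\[
y^i_{\tau+d+1}=C^iA^{n+d+1}x_{\tau-n}+\sigma\,C^iA^db .
\]
By the Cayley--Hamilton theorem, the first term is a fixed linear combination of $y^i_{\tau-n},\dots,y^i_{\tau-1}$. So $i$ now knows $\sigma$.

The layer is strongly connected and observable. Hence, after finitely many successive transmissions, at a time $\tau^*$, every agent knows $x_0$. We have $x_{\tau^*}=\Psi x_0$ for a fixed matrix $\Psi$. From then on, let each agent apply its part of $F(A+BF)^{t-\tau^*}\Psi x_0$. Restarting this procedure every $P$ steps gives a joint block policy with period map $(A+BF)^{P-\tau^*}\Psi$. This map has norm less than one when $P$ is a large power of two.

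The period map is continuous in the gains, so we may take the gains to be dyadic rationals. Regarded as a policy of period $2^r$, the result lies in $\prod_i\Pi^i_r$ for large $r$.

(b) If $\Sigma_l$ starts in $V_{l-1}/V_l$, the agents of $S_{l-1}$ observe zero and apply zero, and the state follows $\Lambda_l$. So the period map of $(\bpi^-,\bpi^*)$ is block triangular. Its diagonal blocks are powers of the period maps of $\bpi^-$ and $\bpi^*$.

(c) In the same way, the period map of the plant is block triangular. Its diagonal blocks are the period map on $\Sigma_L$ and a power of the restriction of $A$ to $V_L$.
\end{proof}

\subsection{Decentralized Stabilization Algorithm}

For $k\ge1$, define
\[
t_k=2^{k^2},\qquad s_k=(1-2^{-k})\,t_{k+1},\qquad \theta_k=t_{k+1}^{1/4},\qquad \eta_k=t_{k+1}^{-1/8}.
\]
The $k$th \emph{exploration phase} consists of a \emph{working segment} $[t_k,s_k)$ and a \emph{test segment} $[s_k,t_{k+1})$. All these endpoints are multiples of $2^k$.

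During a phase, an agent holds either a block policy or the \emph{excitation policy} $\bot$, which injects large random inputs. An agent holding a block policy adds a small probing signal during the test segment. During the working segment it adds an auxiliary input $e^i_t$. This input is needed only in Section~\ref{sec:cost}, and for stabilization alone one takes $e^i_t=0$. We write $\xi^i_t$ for a vector of independent uniform signs. All random draws in Algorithm~\ref{alg:stab} are private and independent.

\begin{algorithm}[H]
\caption{Decentralized Stabilization (for agent $i$)}\label{alg:stab}
\textbf{Initialize} the policy to $\bot$, and apply $u^i_t=0$ for $t<t_1$\\
\textbf{Iterate} $k\ge1$\\
\ind \textbf{Iterate} $t=t_k,\dots,t_{k+1}-1$\\
\ind\ind Observe $y^i_t$\\
\ind\ind \textbf{If} the policy is $\bot$, apply $u^i_t=k\theta_k\xi^i_t$\\
\ind\ind \textbf{Else if} $t<s_k$, apply $u^i_t=\pi^i_t(y^i)+e^i_t$\\
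\ind\ind \textbf{Else} apply $u^i_t=\pi^i_t(y^i)+\eta_k\xi^i_t$\\
\ind \textbf{End}\\
\ind The agent is \emph{satisfied} if its policy is not $\bot$ and\\
\ind\ind $|y^i_t|\le\theta_k$ at each of the last $k$ times of the phase\\
\ind \textbf{If} satisfied, keep the policy\\
\ind \textbf{Else} toss a fair coin\\
\ind\ind Heads: take the policy $\bot$\\
\ind\ind Tails: draw $r\ge1$ with probability $2^{-r}$, then draw $\pi^i$ uniformly from $\Pi^i_{\min(r,k)}$\\
\textbf{End}
\end{algorithm}

\begin{assumption}\label{ass:stab}
\hphantom{~}
\begin{enumerate}
\item The plant is decentrally stabilizable.
\item The initial state and the disturbances are determined by a random element $\omega$ that is independent of the draws in Algorithm~\ref{alg:stab}. Almost surely, $|w_t|+|v_t|=O(t^{1/5})$.
\item Each $e^i_t$ is a measurable function of $\omega$ and of the draws made by all agents before time $t$. In phase $k$, its entries lie in $[-k,k]$.
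\end{enumerate}
\end{assumption}

The second item covers every fixed bounded disturbance sequence, as well as Gaussian noise. For the rest of this section and in the next, we condition on $\omega$ and allow constants to depend on it.

\begin{prop}\label{prop:phase}
Let Assumption~\ref{ass:stab} hold and let $1\le l\le L$. Probabilities below are conditional on the history at the start of phase $k$, and the bounds are uniform over that history.
\begin{enumerate}
\item[(a)] Fix a joint block policy that stabilizes $\Sigma_l$. For all large $k$, if $S_l$ holds this policy in phase $k$, then every agent of $S_l$ is satisfied.
\item[(b)] For all large $k$, if the agents of $\cC_l$ holding $\bot$ in phase $k$ form a nonempty proper subset $U$ of $\cC_l$, then with probability at least $1/2$ some agent of $\cC_l\setminus U$ is dissatisfied.
\item[(c)] Fix a joint block policy that does not stabilize $\Sigma_l$. If $S_l$ holds this policy in phase $k$, the probability that all of $S_l$ is satisfied tends to zero as $k\to\infty$.
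\end{enumerate}
\end{prop}

\begin{proof}
(a) We first bound the effect of the earlier phases. Any block policy used before time $t_k$ has period at most $2^k$ and gain entries of size at most $2^k$. Hence, for $t<t_k$,
\[
|u_t|\le M4^k\max_{\tau\le t}|y_\tau|+Mkt_k .
\]
It follows that $X_t=kt_k+\max_{\tau\le t}|x_\tau|$ satisfies $X_{t+1}\le M4^kX_t$. Therefore $|x_{t_k}|\le \exp(Mkt_k)$, whatever the draws.

Each of the last $k$ times $t$ of the phase satisfies $t-t_k\ge4^kt_k$. Applying \eqref{eq:iss} to $\Sigma_l$ from time $t_k$, we obtain for $i\in S_l$
\[
|y^i_t|\le M\lambda^{4^kt_k}\exp(Mkt_k)+M\big(t_{k+1}^{1/5}+k\big).
\]
The first term tends to zero and the second is $o(\theta_k)$.

(b) By strong connectivity, there is a least $d$ such that $g=C^iA^db\ne0$ for some $j\in U$, some column $b$ of $B^j$, and some $i\in\cC_l\setminus U$. Let $\tau=t_{k+1}-d-2$, which lies in the test segment for large $k$. Compare two runs that differ only in the entry of $\xi^j_\tau$ corresponding to $b$.

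The inputs of $U$ do not depend on observations. For $i'\in S_l\setminus U$ and $a<d$ we have $C^{i'}A^ab=0$, by minimality of $d$ if $i'\in\cC_l$ and by the ordering of components if $i'\in S_{l-1}$. In the test segment, an agent's input depends only on its own observations and signs. By induction on time, the agents of $S_l\setminus U$ therefore have the same observations and inputs in both runs through time $\tau+d$.

The two values of $y^i_{t_{k+1}-1}$ thus differ by $\pm2k\theta_kg$. Once $k|g|>1$, at least one of them has norm greater than $\theta_k$. The two runs are equally likely, and there are finitely many sets $U$, so the claim follows.

(c) We work in $\Sigma_l$. Let $\bpi$ be the policy and $P$ its period. Choose a nonzero complex row vector $\zeta$ with $\zeta\Phi=\mu\zeta$ and $|\mu|\ge1$. Without disturbances, inputs $u_t=\bpi_t(y)+f_t$ give
\[
x_P=\Phi x_0+\Gamma(f_0,\dots,f_{P-1})
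\]
for a matrix $\Gamma$, and every input sequence can be written in this form. If $\zeta\Gamma=0$, then $\zeta x_{mP}=\mu^m\zeta x_0$ for all inputs, which contradicts stabilizability. So $\zeta\Gamma$ has an entry $\alpha\ne0$.

Let $k\ge nP$ and $\tau=t_{k+1}-nP$. Suppose that all of $S_l$ is satisfied. Then the outputs at times $\tau,\dots,\tau+n-1$ have norm at most $M\theta_k$. So do the inputs, because memories are erased at time $\tau$, and so do the disturbances. Observability gives $|\zeta x_\tau|\le M\theta_k$.

Between $s_k$ and $\tau$ there are $\nu=2^{-k}t_{k+1}/P-n$ periods. In each of them, single out the probing sign that corresponds to $\alpha$, and condition on all other draws. Then
\[
\zeta x_\tau=\text{constant}+\eta_k\alpha\sum_{m=1}^{\nu}\mu^{m-1}\varepsilon_m
\]
with independent uniform signs $\varepsilon_m$. At least half of the coefficients have real part of modulus at least $\eta_k|\alpha|/2$, or at least half have such an imaginary part. Take that part, and condition on the remaining signs as well.

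The Littlewood--Offord inequality of Erd\H{o}s \cite{erdos} states that a sum of $m$ independent uniform signs, with real coefficients of modulus at least $a$, lies in a given open interval of length $2a$ with probability at most $m^{-1/2}$. Covering $[-M\theta_k,M\theta_k]$ by such intervals, we get for large $k$
\[
\Prob\big(|\zeta x_\tau|\le M\theta_k\big)\le\frac{M\theta_k}{\eta_k\sqrt{\nu}}\le M2^{k/2}\,t_{k+1}^{-1/8}\longrightarrow0 . \qedhere
\]
\end{proof}

In late phases, then, a stabilizing policy is kept and a non-stabilizing one is rejected by someone. Rejection by one agent is not enough, because the others may be holding policies that cannot be completed to a stabilizer. Part (b) is what allows those agents to be moved.

\section{Policy-Updating Dynamics and Convergence to a Stabilizing Policy}\label{sec:dynamics}

We now follow the joint policy from phase to phase. As for an absorbing Markov chain, the aim is to find a short path to absorption whose probability is bounded below. We do this one component at a time, since an agent cannot disturb the components before its own.

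\begin{theorem}\label{thm:stab}
Let Assumption~\ref{ass:stab} hold, and let every agent use Algorithm~\ref{alg:stab}. Almost surely, there is a phase after which all agents are always satisfied, and the joint block policy that they then hold stabilizes the plant. If $e_t=0$ for all $t$, then almost surely, for a finite random constant $M$,
\[
\limsup_{t\to\infty}\big(|x_t|+|u_t|\big)\le M\limsup_{t\to\infty}\big(|w_t|+|v_t|\big).
\]
In particular, the state is bounded if the disturbances are bounded, and it tends to zero if they do.
\end{theorem}

\begin{proof}
We show by induction on $l$ that, almost surely, the agents of $S_l$ are dissatisfied only finitely often and their final policy stabilizes $\Sigma_l$. For $l=0$ there is nothing to prove. Assume the claim for $l-1$.

Let $E$ be the event that the agents of $\cC_l$ are dissatisfied only finitely often. Fix one of the countably many quantized joint policies $\bpi^-$ that stabilize $\Sigma_{l-1}$. Take $r$ and a policy $\bpi^*$ for $\Lambda_l$ from Proposition~\ref{prop:exist}(a), so that $(\bpi^-,\bpi^*)$ stabilizes $\Sigma_l$. Choose $k_0\ge r$ so large that, for $k\ge k_0$, Proposition~\ref{prop:phase}(b) applies and Proposition~\ref{prop:phase}(a) applies to both $\bpi^-$ and $(\bpi^-,\bpi^*)$.

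Let $\mathcal F_k$ be the history at the end of phase $k$, before new policies are drawn. Let $G_k\in\mathcal F_k$ be the event that, in phase $k$, the agents of $S_{l-1}$ hold $\bpi^-$ and the set $U$ of dissatisfied agents of $\cC_l$ is nonempty. Suppose that $G_k$ occurs with $k\ge k_0$. Then $S_{l-1}$ holds $\bpi^-$ forever.

If $U\ne\cC_l$, then with probability at least $2^{-N}$ every agent of $U$ draws $\bot$. In the next phase, these are exactly the agents of $\cC_l$ holding $\bot$. They are dissatisfied again, and with probability at least $1/2$ so is another agent of $\cC_l$. Repeating this at most $N-1$ times, we reach a phase in which all of $\cC_l$ is dissatisfied.

At the end of that phase, these agents draw $\bpi^*$ with probability at least
\[
p^*=\prod_{i\in\cC_l}\frac{2^{-r-1}}{|\Pi^i_r|},
\]
and they are then satisfied forever. We conclude that
\[
\Prob(E\mid\mathcal F_k)\ge 2^{-(N+1)(N-1)}p^*\quad\text{on }G_k,\text{ for all }k\ge k_0 .
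\]

If $E$ fails and the final policy of $S_{l-1}$ is $\bpi^-$, then $G_k$ occurs infinitely often. But by L\'evy's zero--one law, $\Prob(E\mid\mathcal F_k)\to0$ almost surely on the complement of $E$. So this case has probability zero. Summing over $\bpi^-$ gives $\Prob(E)=1$.

Thus $S_l$ eventually holds a fixed joint block policy and is satisfied in every later phase. By Proposition~\ref{prop:phase}(c), each of the countably many non-stabilizing policies has probability zero of being this final policy. The induction is complete.

By Proposition~\ref{prop:exist}(c), the final policy of $S_L$ stabilizes the plant. The bound on the state follows from \eqref{eq:iss}, because $\eta_k\to0$.
\end{proof}

\begin{remark}
A stabilizing block policy is a decentralized controller, so the conclusion of Theorem~\ref{thm:stab} can hold only for decentrally stabilizable plants. Randomization is also necessary when all agents run the same rule. In the stabilizable plant $x_{t+1}=2x_t+u^1_t-u^2_t$, $y^1_t=y^2_t=x_t$, two identical deterministic rules cancel each other.
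\end{remark}

\noindent\textbf{Limitations of the algorithm.} Theorem~\ref{thm:stab} determines which plants can be stabilized without a model. It gives no useful bound on the settling time or the overshoot, and for Algorithm~\ref{alg:stab} both can be enormous. Some large transient is unavoidable: even a single agent that observes the state incurs a cost exponential in the dimension in the worst case \cite{chen}. As in \cite{ayy}, the phases must be synchronized.

\section{Convergence to the Team-Optimal Cost}\label{sec:cost}

The policy on which Algorithm~\ref{alg:stab} settles may perform poorly. We now use the auxiliary inputs to improve it. By \eqref{eq:iss}, bounded corrections cannot destabilize the system, so the agents are free to experiment with nonlinear ones.

\begin{assumption}\label{ass:lqg}
The plant is decentrally stabilizable and $x_0$ is fixed. The sequences $(w_t)$ and $(v_t)$ are independent of each other and of the agents' draws. Each is i.i.d.\ Gaussian with mean zero and positive definite covariance. The stage cost is $c_t=x_t^\top Qx_t+u_t^\top Ru_t$, with $Q$ and $R$ positive semidefinite.
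\end{assumption}

\begin{defn}
A decentralized controller $\gamma$ is \emph{admissible} if there is an $M$ such that $\E^\gamma_x[|x_t|^4+|u_t|^4]\le M(1+|x|^4)$ for all times $t$ and initial states $x$. We set
\[
J(\gamma)=\sup_x\,\limsup_{T\to\infty}\frac1T\,\E^\gamma_x\sum_{t<T}c_t,\qquad J^*=\inf_{\gamma\text{ admissible}}J(\gamma).
\]
\end{defn}

Exponentially stabilizing linear controllers are admissible, and they remain so when bounded nonlinear terms are added. In particular, $J^*<\infty$ by Proposition~\ref{prop:exist}.

\subsection{Near-Optimality of Quantized Plans}

For $r\ge1$, let $q_r(a)=\lfloor2^ra\rfloor$ if $-r\le a<r$, and let $q_r(a)$ be an overflow symbol otherwise. We apply $q_r$ to vectors entry by entry. For $h\ge0$ and $H=2^h$, a \emph{plan of type $(h,r)$} for agent $i$ is a list of maps
\[
e^i_t=\varphi^i_t\big(q_r(y^i_0),\dots,q_r(y^i_t)\big),\qquad 0\le t<H,
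\]
whose values have entries in $2^{-r}\Z\cap[-H,H]$. There are finitely many plans of each type.

\begin{prop}\label{prop:plan}
Let Assumption~\ref{ass:lqg} hold, let $\bpi$ be a stabilizing joint block policy, and let $\delta>0$. There are a type $(h,r)$ with $H=2^h$ a multiple of the period of $\bpi$, a joint plan $\varphi$ of this type, and $\kappa>0$, such that under the inputs $u_t=\bpi_t(y)+e_t$,
\begin{equation}\label{eq:drift}
\E_x\Big[\sum_{t<H}c_t+\kappa|x_H|^4\Big]-\kappa|x|^4\le H(J^*+\delta)\qquad\text{for all }x .
\end{equation}
\end{prop}

\begin{proof}
Put $H'=H-\lceil\sqrt H\rceil$. All corrections $e_t$ in this proof have entries in $[-H,H]$ and vanish for $t\ge H'$. By \eqref{eq:iss}, they change $x_H$ by at most $MH\lambda^{\sqrt H}$. So there is a constant $M_1$, depending only on $\bpi$, the plant and the noise, such that for all large $H$ and all such corrections,
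\begin{equation}\label{eq:contract}
\E_x|x_H|^4\le\tfrac12|x|^4+M_1 .
\end{equation}
Let $\epsilon=\delta/(4+6M_1)$ and $J=J^*+\epsilon$. Choose an admissible $\gamma$ with $J(\gamma)\le J$, and write $W(x)=1+|x|^4$.

\emph{Step 1: a uniform bound for $\gamma$.} Let $a_T(x)=T^{-1}\E^\gamma_x\sum_{t<T}c_t$. We claim that, for all large $T$,
\begin{equation}\label{eq:uniform}
a_T(x)\le J+\epsilon W(x)\qquad\text{for all }x .
\end{equation}
Admissibility gives $a_T(x)\le M(1+|x|^2)$, so \eqref{eq:uniform} holds outside a fixed ball.

For $t\ge1$, the cost $c_t$ is a function of the pair $(Cx+v_0,\,Ax+w_0)$ and of later noise. The laws of this pair for initial states $x$ and $x'$ are within $M|x-x'|$ in total variation. On the ball, $\E^\gamma_xc_t^2\le M$, so the Cauchy--Schwarz inequality gives
\[
|a_T(x)-a_T(x')|\le M\big(|x-x'|^{1/2}+1/T\big).
\]
Since $\limsup_Ta_T(x)\le J$ at each point of a fine finite net of the ball, \eqref{eq:uniform} follows.

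\emph{Step 2: truncation.} In this step, $M$ does not depend on $H$. Let $\Delta^i_t=\gamma^i_t-\pi^i_t$, which is a function of agent $i$'s observations. For $t<H'$, let $\psi^i_t$ be $\Delta^i_t$ with each entry clipped to $[-H,H]$. For $t\ge H'$, let $\psi^i_t=0$.

Run $\gamma$ and $\bpi+\psi$ from $x$ with the same noise. The runs agree before time $H'$, except on the event $\mathcal B$ that in the run of $\gamma$ some entry of some $\Delta_t$, $t<H'$, leaves $[-H,H]$. Admissibility gives $\E^\gamma_x|\Delta_t|^4\le MW(x)$, so $\Prob(\mathcal B)\le MW(x)/H^3$.

Let $z_t$ be the state and input produced by $\bpi$ alone with the same noise, so that $\E_x|z_t|^4\le MW(x)$. By linearity and \eqref{eq:iss}, the cost under $\bpi+\psi$ satisfies $c_t\le M(|z_t|^2+H^2)$. Hence
\[
\E_x[c_t\mathbf 1_{\mathcal B}]\le M\big(\E_x|z_t|^4\big)^{1/2}\,\Prob(\mathcal B)^{1/2}+MH^2\,\Prob(\mathcal B)\le MW(x)/H .
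\]
Also $\E_x|\psi_t|^2\le\E^\gamma_x|\Delta_t|^2+MH^2\Prob(\mathcal B)\le MW(x)$. So \eqref{eq:iss} gives $\E_xc_t\le MW(x)$ at every time, which we use for the last $\lceil\sqrt H\rceil$ steps. By \eqref{eq:uniform}, the expected total cost $Z(x)=\E_x\sum_{t<H}c_t$ under $\bpi+\psi$ satisfies
\[
Z(x)\le H\big(J+\epsilon W(x)\big)+M\sqrt H\,W(x)\le H\big(J+2\epsilon W(x)\big)
\]
for all large $H$. Fix such a power of two $H$, at least the period of $\bpi$, for which \eqref{eq:contract} also holds.

\emph{Step 3: quantization.} On each bounded quantization cell of agent $i$'s observations, replace $\psi^i_t$ by its Lebesgue average, rounded toward zero to $2^{-r}\Z$. Use zero on the other cells. This defines a joint plan $\varphi^{(r)}$ of type $(h,r)$, with expected total cost $Z_r(x)$. By the Lebesgue differentiation theorem, $\varphi^{(r)}\to\psi$ almost everywhere.

Under any local corrections, $(w_t,y_t)_{t<H}$ has the density $\prod_{t<H}p_w(w_t)\,p_v(y_t-Cx_t)$. Here $p_w$ and $p_v$ are the noise densities, and $x_t$ is computed from \eqref{eq:plant} using $x$, the earlier $w_\tau$, and the inputs prescribed by the earlier observations. The total cost is a function of the same variables.

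Let $x^{(r)}\to x$. The density and the cost under $\varphi^{(r)}$ from $x^{(r)}$ converge almost everywhere to those under $\psi$ from $x$. The densities converge in $L^1$ by Scheff\'e's lemma, and the costs have bounded second moments by \eqref{eq:iss}. Therefore $Z_r(x^{(r)})\to Z(x)$. The same argument shows that $Z$ is continuous, so $Z_r\to Z$ uniformly on compact sets.

With $H$ fixed, \eqref{eq:iss} also gives $Z_r(x)\le M(1+|x|^2)$ uniformly in $r$, and this is at most $\epsilon HW(x)$ outside a fixed ball. So for some $r$,
\[
Z_r(x)\le H\big(J+3\epsilon W(x)\big)\qquad\text{for all }x .
\]
Take $\varphi=\varphi^{(r)}$ and $\kappa=6\epsilon H$. By \eqref{eq:contract}, the left side of \eqref{eq:drift} is at most $H(J+3\epsilon+6\epsilon M_1)=H(J^*+\delta)$.
\end{proof}

\subsection{Learning a Near-Optimal Plan}

The agents do not know $Q$ and $R$, so they need some feedback on cost. We cut the working segment of phase $k$ into \emph{episodes} of $2^k$ steps, and we assume that all agents are told the total cost of an episode when it ends. These reports let the agents select the same label in Algorithm~\ref{alg:tune}, although none of them knows which plans the others have attached to it.

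\begin{algorithm}[H]
\caption{Choice of Auxiliary Inputs in Phase $k$ (for agent $i$)}\label{alg:tune}
\textbf{Labels:} integer triples $(h,r,j)$ with $1\le2^h\le k$ and $1\le r,j\le k$, ordered lexicographically\\
\textbf{Draw} for each label, privately and independently, a uniform plan of type $(h,r)$\\
\textbf{Iterate} over the episodes of the working segment\\
\ind \textbf{If} some label has not been used in this phase, select the first such label\\
\ind \textbf{Else} select the first label with the least average cost so far in this phase\\
\ind Generate $e^i_t$ from the plan of this label, restarting it every $2^h$ steps\\
\ind \textbf{Receive} the total cost of the episode\\
\textbf{End}
\end{algorithm}

\begin{theorem}\label{thm:tune}
Let Assumption~\ref{ass:lqg} hold, and let every agent use Algorithms~\ref{alg:stab} and~\ref{alg:tune}. Then, almost surely,
\[
\limsup_{T\to\infty}\frac1T\sum_{t<T}c_t\le J^* .
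\]
\end{theorem}

\begin{proof}
Assumption~\ref{ass:stab} holds, with $\omega$ consisting of the noise and the plan draws. By Theorem~\ref{thm:stab}, the block policies settle on a stabilizing joint policy. The noise is almost surely $O(\sqrt{\log t})$, so \eqref{eq:iss} gives a finite random $M_2$ such that
\begin{equation}\label{eq:size}
|x_t|+|u_t|\le M_2k\quad\text{and}\quad c_t\le M_2k^2\qquad\text{throughout phase }k,\text{ for all }k .
\end{equation}
Fix $\delta>0$ and one of the countably many possible final policies $\bpi$. Take $h,r,\varphi,\kappa$ from Proposition~\ref{prop:plan}.

For large $k$, each of the $k$ labels $(h,r,j)$ carries the joint plan $\varphi$ independently, with a fixed positive probability. By the Borel--Cantelli lemma, some label carries it in all but finitely many phases. Call the first such label \emph{good}.

Consider the successive $H$-step blocks of phase $k$ in which the good label is in use and the joint policy is $\bpi$. Let the $m$th block begin at time $\tau_m$, and put
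\[
Y_m=\sum_{t=\tau_m}^{\tau_m+H-1}c_t+\kappa|x_{\tau_m+H}|^4-\kappa|x_{\tau_m}|^4 .
\]
Let $\mathcal G_t$ be the history before $(w_t,v_t)$ is drawn, including the policies and plans of the current phase. Each $\tau_m$ is a stopping time for this filtration, and $\E[Y_m\mid\mathcal G_{\tau_m}]\le H(J^*+\delta)$ by \eqref{eq:drift}. Define
\[
D_m=\big(Y_m-\E[Y_m\mid\mathcal G_{\tau_m}]\big)\,\mathbf 1\{|x_{\tau_m}|\le k^2\},
\]
with $D_m=0$ if there is no $m$th block. These are martingale differences, and $\E D_m^2\le Mk^{16}$ by \eqref{eq:iss}. Kolmogorov's maximal inequality, applied on dyadic ranges of $m$, gives
\[
\Prob\big(D_1+\dots+D_m>\delta Hm\text{ for some }m\ge2^k/H\big)\le Mk^{16}2^{-k}.
\]
This is summable in $k$.

From now on, we work on the event that the final policy is $\bpi$, and we take $k$ large. By \eqref{eq:size}, the indicators in the $D_m$ equal one. Each episode contains $2^k/H$ blocks, and the terms involving $\kappa$ telescope within it. So for every $a\ge1$, the first $a$ episodes of the good label cost at most
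\[
a2^k(J^*+2\delta)+a\kappa k^8\le a2^k(J^*+3\delta).
\]

A label is selected a second or later time only when its average cost is at most that of the good label. Hence, at any time, the episodes of a label other than its latest one cost at most $J^*+3\delta$ per step on average. There are at most $k^3$ labels, so by \eqref{eq:size} their latest episodes cost at most $M_2k^52^k$ in total. The test segment costs at most $M_2k^22^{-k}t_{k+1}$, and it begins no earlier than $t_{k+1}/2$. Altogether,
\[
\sum_{t<T}c_t\le(J^*+3\delta)T+O(1)+M_2\sum_{k:\,t_k\le T}k^52^k+M_2\sum_{k:\,t_{k+1}\le2T}k^22^{-k}t_{k+1}.
\]
Both sums are $o(T)$, because $t_k=2^{k^2}$. Taking the union over $\bpi$ and letting $\delta\to0$ along a sequence completes the proof.
\end{proof}

\section{A Worked Example}\label{sec:example}

Consider two agents and the plant with state $(z,a,b)$ given by
\[
z_{t+1}=2z_t+u^2_t,\qquad a_{t+1}=u^1_t,\qquad b_{t+1}=a_t,\qquad y^1_t=z_t,\qquad y^2_t=a_t-2b_t .
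\]
Agent 1 sees the unstable mode, and only agent 2 can act on it. Agent 2 observes $y^2_t=u^1_{t-1}-2u^1_{t-2}$, which vanishes whenever $u^1_t$ is proportional to $2^t$.

No pair of time-invariant linear controllers, of any order, stabilizes this plant. If $2$ is not an eigenvalue of the first controller, the closed loop has a trajectory with $z_t=2^t$, with $u^1_t$ proportional to $2^t$, and with the second controller at rest. If it is an eigenvalue, there is such a trajectory with $z_t=0$ and with the first controller's state growing as $2^t$.

The plant also shows how the agents can disagree. Suppose that agent 1 uses a constant gain, agent 2 uses the zero policy, and $e_t=0$. At the end of a phase, $y^2_t$ contains only probing terms. Agent 2 is then satisfied while the state diverges, although no choice by agent 1 alone can stabilize the plant. If agent 1 switches to $\bot$, then $|y^2_t|\ge k\theta_k$ at the end of the phase, and agent 2 rejoins the search.

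A stabilizing policy exists in $\Pi^1_2\times\Pi^2_2$. In each period of four steps, let $u^1_0=y^1_0$ and $u^2_1=-4y^2_1$, and let all other inputs be zero. Then $y^2_1=z_0-2a_0$ and $z_2=8a_0$, so the period map is $(z,a,b)\mapsto(32a,0,0)$, which is nilpotent. By Theorem~\ref{thm:stab}, the agents almost surely settle on this or another stabilizing policy.

\section{Conclusion}

We showed that decentralized stabilization of a linear plant requires no knowledge of the plant. One local rule, built from exploration phases and a quantized policy set, succeeds on every plant where any decentralized controller does. With Gaussian noise and occasional cost reports, the agents also match the best admissible decentralized controller in long-run average cost. It remains open how small the transient can be made, and whether the common clock can be removed.

\end{document}
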